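\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gRB}{\gamma_{\mathrm{RB}}}

\title{Lower Bounds for Conditional Sparse $\ell_p$-norm Regression,\\ Even With Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em conditional linear regression}, some $k$-DNF over $n$ Boolean attributes selects a segment of probability $\mu$ on which a sparse linear rule has loss $\epsilon$. The task is to find a segment of about this probability and a rule with loss at most $\alpha\epsilon$ on it. Hainline, Juba, Le and Woodruff achieved a blow-up of $\alpha=\tilde{O}(n^{k/2})$ and asked for lower bounds. We give two. First, under the Hypergraph Dense versus Random conjecture, no polynomial-time algorithm achieves $\alpha=n^{k/4-\zeta}$ for any constant $\zeta>0$. This holds even if the segment may be described by a decision tree of any polynomial size, by a DNF or rule list of width $n^{o(1)}$, or by any combination of $n^{o(1)}$ of these. For $k=1$, the proof shows that it is hard to find a decision tree of accuracy $0.51$ on data that a disjunction fits with error $n^{-1/4+\zeta}$. Second, with no assumption, we show that the best exponent achievable with $k$-DNF conditions is exactly $k$ times the best exponent for Red-Blue Set Cover. The exponent is the same for reference class regression, and it does not improve if the segment may be arbitrarily small. Under the conjecture, it lies between $k/4$ and $k/3$.
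\end{abstract}

\section{Introduction}
A model that predicts poorly over a whole population may predict well on part of it. To make use of such a model, for instance to set the dose of a drug, one needs a readable rule that says who belongs to that part. The rule might be a short formula, a list of cases, or a decision tree. How much accuracy do we lose by insisting that it be found efficiently?

We study this question in the model of \citet{juba17}. An example consists of Boolean attributes $\vec{X}\in\{0,1\}^n$, real attributes $\vec{Y}$, and a target $Z$. We are promised that some $k$-DNF $c^*(\vec{X})$ holds with probability at least $\mu$, and that a sparse linear function of $\vec{Y}$ predicts $Z$ with loss $\epsilon$ when it does. \citet{hjlw19} gave a polynomial-time algorithm that finds a $k$-DNF of probability nearly $\mu$ and a linear rule of conditional loss $\tilde{O}(n^{k/2})\epsilon$. They left open how far this {\em blow-up} of the loss can be reduced, and they had no lower bound.

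For $k=1$, the search for a condition is a form of Red-Blue Set Cover, which is hard to approximate within $n^{1/4-\zeta}$ under the Hypergraph Dense versus Random conjecture \citep{cmv23}. This leaves two ways in which the blow-up might still be greatly improved. The exponent might not need to grow with $k$: an example has only $n$ bits, so the roughly $n^k$ terms form a very special set system. Or the difficulty might come only from requiring the answer to be a $k$-DNF, when a wider formula or a tree would serve the user as well. We close off both possibilities:
\begin{compactenum}
\item In Theorem~\ref{mainthm}, we show that under the same conjecture a blow-up of $n^{k/4-o(1)}$ is necessary even for decision trees, rule lists, wider DNFs, and small ensembles of these.
\item In Theorem~\ref{product-thm}, we show unconditionally that blow-up $\tilde{O}(n^{k\gamma})$ is achievable with $k$-DNFs if and only if Red-Blue Set Cover on $N$ sets has an $\tilde{O}(N^{\gamma})$-approximation.
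\end{compactenum}
In more detail, suppose that an algorithm may return any function of $t$ rule lists of width $\ell$, and that its condition need only have probability $\nu$, although $\mu=1/4$. Theorem~\ref{mainthm} says that its blow-up is still at least
\[
\left(\frac{\nu\, n^{1/4-o(1)}}{t\,\ell}\right)^{k}.
\]
A decision tree of polynomial size is a single rule list of width $O(\log n)$, whatever its depth. For trees we therefore get the full exponent $k/4$, and the bound remains polynomial for forests of $n^{1/4-\zeta}$ trees. In the other direction, Theorem~\ref{product-thm} and the algorithm of \citet{cmv23} give blow-up $\tilde{O}(n^{k/3})$. We do not close the gap between $k/4$ and $k/3$. For $k$-DNFs, Theorem~\ref{product-thm} shows that closing it for any one $k$ is equivalent to closing the gap for Red-Blue Set Cover.

Hainline et al.\ also asked whether {\em reference class regression}, in which the condition must contain a given query point, can be approximated as well as conditional regression. Corollary~\ref{exponent-cor} shows that the two tasks have exactly the same exponent.

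Our hard distributions are built from a hypergraph whose edges serve as the attributes. A high-loss example is a union of many randomly thinned stars. A low-loss example is such a union together with a sprinkling of independent edges. The edges of a small dense subhypergraph detect the sprinkling, since the stars rarely touch them. Our main lemma shows that when the hypergraph expands, no narrow rule list detects it: if the sprinkling were likely to change which rule fires, then so would one more star, but only a few of the many stars can matter to any one rule.

\subsection{Relationship to other work}
The algorithm of Hainline et al.\ finds its condition by the method of \citet{zmj17}, which adapts the algorithm of \citet{peleg07} for Red-Blue Set Cover \citep{cdkm00}. Later work improved the guarantee for reference classes \citep{jl20} and removed the sparsity requirement under assumptions on the data \citep{cjllr20,jl22}. Red-Blue Set Cover is NP-hard to approximate within $2^{\log^{1-o(1)}N}$ \citep{ds04,cdkm00}. The work closest to ours is that of \citet{cdm17}, who derived $N^{1/4-\zeta}$ hardness for Minimum $k$-Union from Dense versus Random, and of \citet{cmv23}, who transferred it to Red-Blue Set Cover. Our choice of hypergraph parameters, and hence the constant $1/4$, comes from them. Their bounds concern $k=1$ and require the output to be a disjunction.

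Hardness against richer hypotheses has been studied in agnostic learning. Given data that a conjunction fits with small constant error, it is NP-hard to gain a constant advantage over guessing with a CNF of constant width \citep{ks08}, a halfspace \citep{fgrw12}, or a function of constantly many halfspaces \citep{gs21}. These results give arbitrary constant gaps. Under our stronger assumption, Corollary~\ref{agnostic-cor} gives a polynomial gap, allows polynomial width, and covers decision trees. It does not cover halfspaces. A reduction that outputs an explicit list of polynomially many examples cannot give our result for trees, because a tree with one leaf per example memorizes the list. Our distributions have superpolynomial support. Hardness for arbitrary hypotheses is known for agnostically learning conjunctions to within a vanishing additive error \citep{dss16,dv21}, but this does not give a large multiplicative gap.

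Several of our ingredients are standard. Amplifying a gap by taking products is familiar from the clique problem \citep{bs92}. Our count of pivotal stars is the argument that bounds the average sensitivity of a DNF by its width \citep{boppana97}. The conversion of trees to rule lists is due to \citet{blum92}.

\section{Preliminaries}
We first define the tasks and the representations, and then state the hardness assumption. Throughout, the integers $k,s\geq 1$ and the real $p\geq 1$ are constants, and algorithms may be randomized. We identify a Boolean vector with the set of its coordinates that equal $1$.

\subsection{The conditional and reference class regression tasks}

\begin{definition}[Conditional Regression \citep{hjlw19}]\label{cr-def}
We are given $b\geq 1$, $\epsilon,\mu\in(0,1)$, $\eta\in(0,1/2]$, and i.i.d.\ examples $(\vec{X},\vec{Y},Z)\in\{0,1\}^n\times\bbR^d\times[-b,b]$ with $\|\vec{Y}\|_2\leq b$. The {\em loss} of $\vec{a}$ on a condition $c$ is $\bbE[\,|\langle\vec{a},\vec{Y}\rangle-Z|^p\mid c(\vec{X})]$. We are promised that some $s$-sparse $\vec{a}^*$ with $\|\vec{a}^*\|_2\leq b$ has loss at most $\epsilon$ on some $k$-DNF $c^*$ of probability at least $\mu$. An algorithm has {\em blow-up} $\alpha$ if, with probability at least $2/3$, it returns a $k$-DNF $\hat{c}$ of probability at least $(1-\eta)\mu$ and an $s$-sparse $\hat{\vec{a}}$ with loss at most $\alpha\epsilon$ on $\hat{c}$.
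\end{definition}

Polynomial time means polynomial in $n,d,b,1/\epsilon,1/\mu$ and $1/\eta$, and $\tilde{O}$ hides factors polylogarithmic in these. We measure the blow-up on the $p$th power of the norm, which is the quantity that the condition search of Hainline et al.\ approximates. For the norm itself, take $p$th roots of both the upper and the lower bounds.

\begin{definition}[Reference Class Regression \citep{hjlw19}]
This is the following variant of Definition~\ref{cr-def}. We are also given a point $\vec{x}^*\in\{0,1\}^n$, and there is no promise. We must have $\hat{c}(\vec{x}^*)=1$ and loss at most $\alpha\max\{\epsilon,\epsilon^*\}$. Here $\epsilon^*$ is the least loss of an $s$-sparse vector of norm at most $b$ on a $k$-DNF that accepts $\vec{x}^*$ and has probability at least $\mu$.
\end{definition}

All of our hard instances have $d=b=1$ and $\vec{Y}=0$. Each example is either {\em clean}, with $Z=0$, or {\em noisy}, with $Z$ an independent uniform sign. Since $(|z-1|^p+|z+1|^p)/2\geq 1$ for every real $z$,
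\begin{equation}\label{loss-eq}
\text{every predictor has loss at least }\Pr[\text{noisy}\mid c(\vec{X})]\text{ on }c,\text{ and }\vec{a}=0\text{ attains this.}
\end{equation}
So the lower bounds hold for arbitrary predictors $f(\vec{X},\vec{Y})$, linear or not.

\subsection{Rule lists and decision trees}
A {\em term} $T$ is a pair of disjoint sets of attributes $(T^+,T^-)$. Its {\em width} is $|T^+|+|T^-|$, and $\vec{x}$ {\em satisfies} it if $T^+\subseteq\vec{x}$ and $T^-\cap\vec{x}=\emptyset$.

\begin{definition}[Ensembles]
A {\em rule list} \citep{rivest87} is a sequence of terms $T_1,T_2,\ldots$. We write $\first(\vec{x})$ for the least $i$ such that $\vec{x}$ satisfies $T_i$, or $\infty$ if there is none. A {\em $(t,\ell)$-ensemble} is a condition $g(\first_1(\vec{x}),\first_2(\vec{x}),\ldots)$, given explicitly by a Boolean circuit $g$ and at most $t$ rule lists whose terms have width at most $\ell$.
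\end{definition}

A DNF or CNF of width $\ell$ is a $(1,\ell)$-ensemble. A decision tree with $m$ leaves is a $(1,\log_2m)$-ensemble \citep{blum92}. Indeed, some leaf has depth at most $\log_2m$. Make the path to it the next term, replace its parent by its sibling, and repeat. The first satisfied term then identifies the leaf that $\vec{x}$ reaches.

\subsection{Covering problems and dense subhypergraphs}
An instance of {\em Red-Blue Set Cover} has red elements $\cR$, blue elements $\cB$, and $N$ sets. The goal is to choose sets that cover every blue element and as few red elements as possible. Here $\tilde{O}$ hides factors polylogarithmic in the size of the instance. Let $\gRB$ be the infimum of the $\gamma\geq 0$ for which there is a polynomial-time $\tilde{O}(N^\gamma)$-approximation.

\begin{theorem}[\citet{cmv23}]\label{cmv-thm}
Red-Blue Set Cover has a polynomial-time $O(N^{1/3}\log^{4/3}|\cR|\log|\cB|)$-approximation. Thus $\gRB\leq 1/3$.
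\end{theorem}

\begin{conjecture}[Hypergraph Dense versus Random \citep{cdm17}]\label{dvr}
For every integer $r\geq 3$ and all sufficiently small $\sigma>0$, no polynomial-time algorithm distinguishes with high probability between the following $r$-uniform hypergraphs on $M$ vertices:
\begin{compactitem}
\item {\em Random:} each set of $r$ vertices is an edge independently with probability $M^{2-r}$.
\item {\em Dense:} any hypergraph in which some set of at most $\sqrt{M}$ vertices contains at least $M^{1-\sigma}$ edges.
\end{compactitem}
\end{conjecture}

This follows from Conjecture~1.5 of \citet{cdm17}, taking log-density $1$ for the random hypergraph and $1-\sigma$ for a planted set of $\lfloor\sqrt{M}\rfloor$ vertices. Such a set contains $\Omega(M^{1-\sigma/2})$ edges. Increasing $\sigma$ only enlarges the dense case, so the conjecture implies the same statement for every $\sigma\in(0,1)$.

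For a set $F$ of edges, let $\Gamma(F)$ be the union of its members. A hypergraph is {\em $K$-expanding} if $|\Gamma(F)|\geq\min\{|F|,K\}$ for all $F$. We need the following standard estimate.

\begin{lemma}\label{expand-lem}
If $r\geq 2+2/\sigma$, then with probability $1-o(1)$ the random hypergraph has at most $M^2$ edges and is $K$-expanding for $K=\lfloor M^{1-\sigma}\rfloor$.
\end{lemma}
\begin{proof}
The expected number of edges is at most $M^2/6$, so the first claim follows from a Chernoff bound. For $1\leq j\leq K$, the probability that some $j$ vertices contain at least $j$ edges is at most
\[
\binom{M}{j}\binom{j^r}{j}M^{(2-r)j}\leq\left(\mathrm{e}^2M(j/M)^{r-2}\right)^j\leq(\mathrm{e}^2/M)^j.
\]
These bounds sum to $o(1)$. If none of the events occurs, then $|\Gamma(F)|\leq K$ implies $|F|\leq|\Gamma(F)|$.
\end{proof}

\section{The lower bound for rule lists and decision trees}

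Fix a hypergraph with $M$ vertices and edge set $E$. We use $k$ blocks of attributes, each indexed by $E$. The examples are drawn as in Algorithm~\ref{sampler}, and each part of the construction has its own purpose. Using many stars ensures that a typical star is irrelevant to the positive literals of the rule that fires. Thinning the stars keeps them from violating its negative literals. Drawing the sprinkling in several rounds lets us study one sprinkled edge at a time. Finally, using $k$ independent blocks raises the gap to the $k$th power.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A hypergraph with $M$ vertices and edge set $E$, and positive integers $u,\ell,K,L$.}
\Output{An example $(\vec{X},\vec{Y},Z)$ with $\vec{Y}=0$.}
\Begin{
Let $\theta=1/(4u\ell)$ and $q=4u$.\;
\For{$i=1,\ldots,k$}{
Draw $L$ independent {\em stars}. For each, choose a uniform vertex, its {\em center}, and keep each edge through the center independently with probability $\theta$.\;
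Draw $q$ independent {\em sprinklings}. Each contains every $e\in E$ independently with probability $1/K$.\;
Let $R_i$ be the union of the stars, and let $B_i$ be the union of $R_i$ and the sprinklings.\;
}
With probability $1/2$, \Return{a clean example with $\vec{X}=\vec{B}=(B_1,\ldots,B_k)$.}\;
Otherwise, \Return{a noisy example with $\vec{X}=\vec{R}=(R_1,\ldots,R_k)$.}\;
}
\caption{Stars and Sprinklings}\label{sampler}
\end{algorithm}

\begin{theorem}[Lower bound for ensembles]\label{mainthm}
Assume Conjecture~\ref{dvr}. Let $\tau,\omega,\kappa,\zeta>0$ be constants with $\lambda=\tau+\omega+\kappa<1/4$. Then no polynomial-time algorithm for conditional regression has blow-up
\[
\alpha\leq n^{k(1/4-\lambda)-\zeta}.
\]
This holds even when $\mu=1/4$ and the algorithm may return any predictor, together with any $(n^\tau,n^\omega)$-ensemble of probability at least $n^{-\kappa}$.
\end{theorem}

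Taking $\tau,\omega,\kappa$ small gives the bound $n^{k/4-\zeta}$ for $k$-DNFs and for decision trees of any polynomial size. The proof rests on the following lemma about a single block. Note that the length of the list plays no part in it.

\begin{lemma}[Sprinkling rarely changes the rule]\label{stable-lem}
Suppose that the hypergraph is $K$-expanding, $K\geq 16u$, and $L\leq M$. Let $(R,B)$ be the pair drawn for one block in Algorithm~\ref{sampler}. For every rule list over $E$ whose terms all have $|T^+|\leq u$ and $|T^-|\leq\ell$,
\[
\Pr[\first(R)\neq\first(B)]\leq\frac{76\,u^3\ell M}{LK}.
\]
\end{lemma}
\begin{proof}
Let $P_1,\ldots,P_q$ be the sprinklings. If $\first(B)>\first(R)$, then some $P_j$ meets the negative part of the term $T_{\first(R)}$. The sprinklings are independent of $R$, so
\begin{equation}\label{up-eq}
\Pr[\first(B)>\first(R)]\leq q\ell/K.
\end{equation}
It remains to bound the probability of the event $D$ that $\first(B)<\first(R)$.

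\smallskip\noindent{\em Isolating one edge.} When $\first(B)$ is finite, write $T=T_{\first(B)}$. Let $W_j=R\cup\bigcup_{i\neq j}P_i$, and let $D_j$ be the event that $\first(B)$ is finite and $|T^+\setminus W_j|=1$. We claim that
\begin{equation}\label{isolate-eq}
\Pr[D]\leq 2q\Pr[D_1].
\end{equation}
Condition on values of $R$ and $B$ for which $D$ holds. The set $R\subseteq B$ avoids $T^-$ but does not satisfy $T$, so we may fix some $e_0\in T^+\setminus R$. For $e\in B\setminus R$, let $I(e)=\{i:e\in P_i\}$. These sets are conditionally independent. Each is a random subset of $[q]$ of density $1/K$, conditioned on being nonempty. Moreover $e\notin W_j$ exactly when $I(e)=\{j\}$.

Conditioning on the least element of $I(e_0)$ shows that $|I(e_0)|\geq 2$ has probability at most $q/K\leq 1/4$. If instead $I(e_0)=\{j\}$, then by symmetry each other $e\in T^+\setminus R$ has $I(e)=\{j\}$ with probability at most $1/q$. The chance that any of them does is at most $u/q=1/4$. Hence some $D_j$ holds with conditional probability at least $1/2$. The events $D_j$ are equally likely, which gives~\eqref{isolate-eq}.

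Now let $W=W_1$, so that $B=W\cup P_1$ with $P_1$ independent of $W$, and define
\[
F(W)=\{e\in E:\first(W\cup\{e\})<\first(W)\}.
\]
Suppose $D_1$ holds, with $T^+\setminus W=\{e\}$. Then $e\in P_1$, and $T$ is satisfied by $W\cup\{e\}$ but not by $W$. In particular $\first(W)\neq\first(B)$. If $\first(W)<\first(B)$, then $P_1$ meets the negative part of $T_{\first(W)}$, which happens with probability at most $\ell/K$. If $\first(W)>\first(B)$, then $e\in F(W)$. Given $W$, the probability that $P_1$ meets $F(W)$ is at most $\min\{|F(W)|,K\}/K$. By expansion,
\begin{equation}\label{edge-eq}
\Pr[D_1]\leq\frac{\ell+\bbE|\Gamma(F(W))|}{K}.
\end{equation}

\noindent{\em Replacing the edge by a star.} Draw one more independent star $A$. Suppose its center lies in $\Gamma(F(W))$. Choose $e\in F(W)$ through the center, and let $T'$ be the first term satisfied by $W\cup\{e\}$. The negative part of $T'$ does not contain $e$. So with probability at least $\theta(1-\theta)^\ell\geq\theta/2$, the star contains $e$ and avoids this negative part. In that case $W\cup A$ satisfies $T'$. Therefore
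\begin{equation}\label{star-eq}
\Pr[\first(W\cup A)<\first(W)]\geq\frac{\theta}{2M}\,\bbE|\Gamma(F(W))|.
\end{equation}

\noindent{\em Few stars are pivotal.} The set $U=W\cup A$ is the union of $L+1$ i.i.d.\ stars and the sprinklings $P_2,\ldots,P_q$. Call a star {\em pivotal} if omitting it from this union increases $\first$. If $\first(U)=\infty$, no star is pivotal. Otherwise, since omitting a star cannot violate a negative literal, a pivotal star must be the only star containing some positive literal of $T_{\first(U)}$. So at most $u$ stars are pivotal. By symmetry, $A$ is pivotal with probability at most $u/(L+1)$. This is the event in~\eqref{star-eq}, and hence
\[
\bbE|\Gamma(F(W))|\leq\frac{2uM}{\theta L}=\frac{8u^2\ell M}{L}.
\]
Together with \eqref{up-eq}, \eqref{isolate-eq} and \eqref{edge-eq}, this gives
\[
\Pr[\first(R)\neq\first(B)]\leq\frac{12u\ell}{K}+\frac{64u^3\ell M}{LK}\leq\frac{76u^3\ell M}{LK}.\qedhere
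\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Suppose there is such an algorithm. Fix $0<\sigma<\min\{\zeta/k,\,1/4-\lambda\}$ and an integer $r\geq 2+2/\sigma$. We will distinguish the two cases of Conjecture~\ref{dvr} for large $M$. If $|E|>M^2$, we answer ``dense.'' Otherwise we pad each block with attributes that are always $0$, so that $n=kM^2$, and draw examples from Algorithm~\ref{sampler} with
\[
u=\lceil\log_2^2n\rceil,\qquad \ell=\lceil n^\omega\rceil,\qquad K=\lfloor M^{1-\sigma}\rfloor,\qquad L=\lceil M^{2\lambda+2\sigma}\rceil.
\]
For large $M$ we have $K\geq 16u$ and $L\leq\sqrt{M}$. Let $\rho=(L/\sqrt{M})^k=\Theta(n^{-k(1/4-\lambda-\sigma)})$. We run the algorithm with $\mu=1/4$, $\eta=1/2$ and $\epsilon=2\rho$, and stop it at its time bound, which is polynomial in $n$. Any output that is not an $(n^\tau,n^\omega)$-ensemble is discarded. For a condition $c$, let
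\[
\Delta(c)=\Pr[c(\vec{B})]-\Pr[c(\vec{R})].
\]

\noindent{\em The dense case.} Let $S$ be a set of $K$ edges with $|\Gamma(S)|\leq\sqrt{M}$, and let
\[
c^*(\vec{x})=\bigwedge_{i=1}^k\bigvee_{e\in S}x_{i,e}=\bigvee_{e_1,\ldots,e_k\in S}x_{1,e_1}\wedge\cdots\wedge x_{k,e_k}.
\]
The sprinklings of one block all miss $S$ with probability $(1-1/K)^{Kq}\leq\mathrm{e}^{-q}$. A star can meet $S$ only if its center is in $\Gamma(S)$. Since the blocks are independent,
\begin{equation}\label{complete-eq}
\Pr[c^*(\vec{B})]\geq 1-k\mathrm{e}^{-q}\quad\text{and}\quad\Pr[c^*(\vec{R})]\leq\rho.
\end{equation}
So $c^*$ has probability at least $1/4$, and $\vec{a}^*=0$ has loss at most $2\rho$ on it. The promise holds. With probability at least $2/3$, the algorithm therefore returns a $\hat{c}$ of probability at least $n^{-\kappa}$ and loss at most $\alpha\epsilon=O(n^{k\sigma-\zeta})\leq 1/4$. By~\eqref{loss-eq},
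\[
\Delta(\hat{c})=2\Pr[\hat{c}(\vec{X})]\left(1-2\Pr[\text{noisy}\mid\hat{c}(\vec{X})]\right)\geq n^{-\kappa}.
\]

\noindent{\em The random case.} By Lemma~\ref{expand-lem}, we may assume that the hypergraph is $K$-expanding. Let $c$ be any $(n^\tau,n^\omega)$-ensemble that the algorithm has time to write down, so that it has $n^{O(1)}$ terms. We show that $\Delta(c)=o(n^{-\kappa})$.

We first dispose of the terms with more than $u$ positive literals. A given edge contains the centers of $u$ or more of the stars of a given block with probability at most $(rL/M)^u\leq 2^{-u}$. Condition on centers for which this happens for no edge and no block. The coordinates of $\vec{B}$ are then independent, and each is $1$ with probability at most $u\theta+q/K\leq 1/2$. So a term with $|T^+|>u$ has $T^+\subseteq\vec{B}$ with probability at most $2^{-u}$. Since $\vec{R}\subseteq\vec{B}$, except with probability $n^{O(1)}2^{-u}$ neither vector satisfies any such term. We may therefore delete these terms at that cost, keeping the indices of the others.

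Now pass from $\vec{R}$ to $\vec{B}$ one block at a time. When block $i$ changes, the other blocks are independent of $(R_i,B_i)$. Fixing them restricts each list to a rule list over block $i$, to which Lemma~\ref{stable-lem} applies. A union bound over the lists and the blocks gives
\[
\Delta(c)\leq\Pr[c(\vec{R})\neq c(\vec{B})]\leq n^{O(1)}2^{-u}+kn^\tau\cdot\frac{76u^3\ell M}{LK}=O\!\left(u^3M^{-2\kappa-\sigma}\right)=o(n^{-\kappa}).
\]

To distinguish the cases, run the algorithm $\lceil\log_2M\rceil$ times. Estimate $\Delta$ for each output to within $n^{-\kappa}/4$ using fresh examples, and answer ``dense'' if some estimate exceeds $n^{-\kappa}/2$. This takes polynomial time and is correct with probability $1-o(1)$ in both cases, contradicting Conjecture~\ref{dvr}.
\end{proof}

If we label each example by whether it is clean, the same argument applies to classification.

\begin{corollary}[Weak agnostic learning]\label{agnostic-cor}
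Assume Conjecture~\ref{dvr}, and let $\tau,\omega,\kappa,\zeta,\lambda$ be as in Theorem~\ref{mainthm}. No polynomial-time algorithm, given labeled examples on which some $k$-DNF has error at most $n^{-k(1/4-\lambda)+\zeta}$, finds with probability $2/3$ an $(n^\tau,n^\omega)$-ensemble of accuracy at least $1/2+n^{-\kappa}$.
\end{corollary}
\begin{proof}
In the dense case, \eqref{complete-eq} shows that $c^*$ has error at most $(\rho+k\mathrm{e}^{-q})/2$, which meets the promise for large $n$. Any $c$ has accuracy $1/2+\Delta(c)/2$, so the same test distinguishes the two cases.
\end{proof}

In particular, it is hard to find a decision tree of accuracy $0.51$ when a disjunction has error $n^{-1/4+\zeta}$.

\section{The exact exponent for conditional and reference class regression}

For $k$-DNF outputs, we can start from an arbitrary covering instance and make no assumption. We again place $k$ independent copies of the instance side by side. Some additional noisy examples force the useful terms to spend one positive literal on each copy. A good $k$-DNF must then gain the $k$th root of its advantage on some single copy, where it acts as a disjunction.

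\begin{theorem}[Direct product theorem]\label{product-thm}
For every $\gamma\geq 0$ and all constants $k,s,p$, the following are equivalent.
\begin{compactenum}
\item[(a)] Red-Blue Set Cover has a polynomial-time $\tilde{O}(N^\gamma)$-approximation.
\item[(b)] Reference class regression has a polynomial-time algorithm with blow-up $\tilde{O}(n^{k\gamma})$.
\item[(c)] Conditional regression has a polynomial-time algorithm with blow-up $\tilde{O}(n^{k\gamma})$.
\item[(d)] Statement (c) holds when the $k$-DNF $\hat{c}$ is only required to have nonzero probability.
\end{compactenum}
\end{theorem}

We prove that (d) implies (a), and that (a) implies (c). Clearly (c) implies (d). Statement (b) is handled at the end.

\begin{proof}[Proof that (d) implies (a)]
Identify each element with the subset of $[N]$ that indexes the sets containing it. Let $S\subseteq[N]$ be an optimal cover, covering $\OPT$ red elements. If $\OPT=0$, we take all sets with no red element. Otherwise we try every value of $\OPT$ and keep the best cover found, so we may assume that it is known.

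Let $\alpha=\tilde{O}(N^{k\gamma})$ bound the blow-up when $n=kN$, $d=b=1$, $\mu=1/(k+2)$, $\eta=1/2$ and $\epsilon\geq|\cR|^{-k}$. Put $\Lambda=\lceil4\alpha^{1/k}\rceil=\tilde{O}(N^\gamma)$. If $\Lambda\OPT\geq|\cR|$, every cover is a $\Lambda$-approximation. Otherwise let
\[
L=\left\lfloor\frac{|\cR|}{\Lambda\OPT}\right\rfloor\geq\frac{|\cR|}{2\Lambda\OPT}.
\]
We cover the blue elements in rounds. In a given round, let $B$ be a uniformly random blue element that is not yet covered, and let $R$ be the union of $L$ independent uniformly random red elements. For $F\subseteq[N]$, write $B(F)=\Pr[B\cap F\neq\emptyset]$ and $R(F)=\Pr[R\cap F\neq\emptyset]$. Both can be computed exactly. We have $B(S)=1$ and $R(S)\leq 1/\Lambda$. The goal of the round is to find an $F$ with
\begin{equation}\label{progress-eq}
R(F)<\tfrac34B(F).
\end{equation}

This goal suffices. If such an $F$ covers a fraction $f$ of $\cR$, then $1-\mathrm{e}^{-fL}\leq R(F)<3/4$, so $fL\leq 4R(F)<3B(F)$. Thus $F$ covers a fraction $B(F)>0$ of the remaining blue elements, and at most $6\Lambda\OPT\cdot B(F)$ red elements. Over all rounds, the fractions $B(F)$ sum to at most $1+\ln|\cB|$. So we obtain a $6\Lambda(1+\ln|\cB|)$-approximation.

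To find $F$, let $B_1,\ldots,B_k$ and $R_1,\ldots,R_k$ be independent copies of $B$ and $R$. Draw an example of one of $k+2$ equally likely types:
\begin{compactitem}
\item a clean example with $\vec{X}=\vec{B}=(B_1,\ldots,B_k)$;
\item a noisy example with $\vec{X}=\vec{R}=(R_1,\ldots,R_k)$;
\item for each $j\in[k]$, a noisy example with $\vec{X}=\vec{B}^{(j)}$, which is $\vec{B}$ with block $j$ emptied.
\end{compactitem}
The $k$-DNF $c^*=\bigwedge_{j\leq k}\bigvee_{i\in S}x_{j,i}$ always accepts $\vec{B}$, never accepts $\vec{B}^{(j)}$, and accepts $\vec{R}$ with probability at most $\Lambda^{-k}$. So the promise holds with $\epsilon=\Lambda^{-k}\geq|\cR|^{-k}$. With probability at least $2/3$, the algorithm returns a $k$-DNF $\hat{c}$ of nonzero probability and loss at most $\alpha\Lambda^{-k}\leq 4^{-k}$. Let $\xi=\sum_j\Pr[\hat{c}(\vec{B}^{(j)})]$. By~\eqref{loss-eq}, $\Pr[\hat{c}(\vec{B})]>0$ and
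\[
\Pr[\hat{c}(\vec{R})]+\xi\leq\frac{\Pr[\hat{c}(\vec{B})]}{4^k-1}<2^{-k}\Pr[\hat{c}(\vec{B})].
\]
Let $h$ consist of the terms of $\hat{c}$ that have a positive literal in every block. As their width is at most $k$, they have exactly one in each block and no other literals. Any other term lacks a positive literal in some block $j$, and so accepts $\vec{B}^{(j)}$ whenever it accepts $\vec{B}$. Hence $\Pr[\hat{c}(\vec{B})]\leq\Pr[h(\vec{B})]+\xi$, and it follows that
\[
\Pr[h(\vec{R})]<2^{-k}\Pr[h(\vec{B})].
\]

Let $\pi_j=\Pr[h(R_1,\ldots,R_j,B_{j+1},\ldots,B_k)]$. Since $\pi_0>0$, we have $\pi_0\geq|\cB|^{-k}$. Let $j\geq 1$ be the least index with $\pi_j<2^{-j}\pi_0$. Then $\pi_j<\pi_{j-1}/2$ and $\pi_{j-1}\geq 2^{1-k}\pi_0$. Draw $R_1,\ldots,R_{j-1},B_{j+1},\ldots,B_k$ and substitute them into $h$. What remains is the disjunction of some set $F\subseteq[N]$ of attributes of block $j$, and
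\[
\bbE\left[\tfrac34B(F)-R(F)\right]=\tfrac34\pi_{j-1}-\pi_j>\tfrac14\pi_{j-1}\geq 2^{-k-1}|\cB|^{-k}.
\]
The quantity in brackets is at most $1$, so \eqref{progress-eq} holds with probability at least $2^{-k-1}|\cB|^{-k}$. We can test \eqref{progress-eq}. Trying every $j$ and repeating polynomially many times thus completes all of the at most $|\cB|$ rounds with high probability.
\end{proof}

For the converse we follow the general plan of Hainline et al.: list candidates for $\vec{a}$, and solve a weighted partial covering problem for each. The point that needs care is to reduce partial covering to full covering without increasing the number of sets.

\begin{proof}[Proof that (a) implies (c)]
Let $N=O(n^k)$ be the number of terms of width at most $k$. Consider the $s$-sparse vectors of norm at most $b$ whose coordinates are multiples of $\epsilon^{1/p}/(bs)$. There are polynomially many. Rounding $\vec{a}^*$ toward zero gives one of them, $\vec{a}$, and changes each prediction by at most $\epsilon^{1/p}$. By Minkowski's inequality, $w=|\langle\vec{a},\vec{Y}\rangle-Z|^p$ satisfies $\bbE[w\mid c^*]\leq 2^p\epsilon$. There is also a $\mu'\in\{\mu,2\mu,4\mu,\ldots\}$ with $\mu'\leq\Pr[c^*]<2\mu'$. We run the procedure below for every choice of $\vec{a}$ and $\mu'\leq 1$, and analyze the run for this choice.

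Draw $m$ examples, and write $\widehat{\Pr}$ and $\widehat{\bbE}$ for empirical averages. Since $w\leq(b^2+b)^p$ and there are at most $2^N$ conditions, Hoeffding's inequality gives a polynomial $m$ such that with probability $9/10$, for all $k$-DNFs $c$ and all candidate vectors,
\begin{equation}\label{uc-eq}
|\widehat{\Pr}[c]-\Pr[c]|\leq\eta\mu/4\quad\text{and}\quad|\widehat{\bbE}[wc]-\bbE[wc]|\leq\epsilon\mu.
\end{equation}
The sets of our covering instances are the $N$ terms. The red elements are $\lfloor w/(\epsilon\mu)\rfloor$ copies of each example, covered by the terms that accept it. Let $\cost(c)$ be $\epsilon\mu/m$ times the number of red elements that $c$ covers. This cost is subadditive, and $\cost(c)\leq\widehat{\bbE}[wc]\leq\cost(c)+\epsilon\mu$. In particular $\cost(c^*)=O(\epsilon\mu')$.

Let $\delta=\eta/(CN)$ for a large constant $C$, and let $Q=N+\lceil\log_2(1/\delta)\rceil$. Start with the empty disjunction $c$, and repeat the following round until $\widehat{\Pr}[c]\geq(1-\eta/2)\mu'$. Set
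\[
\nu=(1-\eta/4)\mu'-\widehat{\Pr}[c]>\eta\mu'/4\quad\text{and}\quad J=\lceil\ln(Q/\delta)/\nu\rceil.
\]
Create $Q$ blue elements independently. Each is a group of $J$ examples drawn with replacement from the sample. A term covers a group if it accepts some member that $c$ rejects. Run the approximation algorithm, repeated so that it fails with probability at most $\delta$, and add the terms it returns to $c$.

By~\eqref{uc-eq}, $\widehat{\Pr}[c^*\wedge\neg c]\geq\nu$. So $c^*$ covers all of the groups except with probability $Q\mathrm{e}^{-\nu J}\leq\delta$. On the other hand, a $k$-DNF $c'$ with $\widehat{\Pr}[c'\wedge\neg c]<1/(2J)$ covers each group with probability at most $1/2$. Except with probability $2^{N-Q}\leq\delta$, no such $c'$ covers them all. Hence, with probability $1-3\delta$, the round adds cost at most $\tilde{O}(N^\gamma)\cost(c^*)$ and decreases $\nu$ by at least $1/(2J)\geq\nu/(4\ln(Q/\delta))$. So $\lceil4\ln(Q/\delta)\ln(4/\eta)\rceil$ rounds suffice, and for large $C$ they all succeed with probability $9/10$. We abandon any run that needs more rounds or meets an infeasible instance.

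The run we have analyzed ends with empirical conditional loss $\tilde{O}(N^\gamma)\epsilon$. We return the completed run whose empirical conditional loss is least. Its empirical probability is at least $(1-\eta/2)\mu$. By~\eqref{uc-eq}, its true probability is at least $(1-\eta)\mu$, and its true loss is at most twice the empirical loss plus $2\epsilon$.
\end{proof}

\begin{proof}[Proof that (a) and (b) are equivalent]
In the proof that (d) implies (a), the condition $c^*$ accepts the all-ones vector. Taking this vector as $\vec{x}^*$ gives $\epsilon^*\leq\epsilon$, so the same proof shows that (b) implies (a).

Conversely, in the proof that (a) implies (c), start $c$ from a single term that accepts $\vec{x}^*$, trying all such terms. One of them belongs to the optimal reference class $c^*$, and so costs at most $\cost(c^*)$. The procedure uses $\epsilon$ only to set its accuracy. We now have $\cost(c^*)=O(\max\{\epsilon,\epsilon^*\}\mu')$, and the rest of the analysis is unchanged.
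\end{proof}

Combining Theorem~\ref{product-thm} with Theorems~\ref{cmv-thm} and~\ref{mainthm}, we obtain the following.

\begin{corollary}[The optimal exponent]\label{exponent-cor}
For both conditional and reference class regression, and for all constants $k,s,p$, the infimum of the $\beta\geq 0$ such that blow-up $\tilde{O}(n^\beta)$ is achievable in polynomial time is exactly $k\gRB$. This is at most $k/3$, and under Conjecture~\ref{dvr} it is at least $k/4$.
\end{corollary}

Thus the near-optimal probability obtained by Hainline et al.\ costs nothing in the exponent: an algorithm that may return an arbitrarily small $k$-DNF segment does no better.

\section{Directions for future work}
Three questions remain. The first is the value of $\gRB$, which would now settle the blow-up for every $k$ at once. The second is whether decision trees permit a smaller exponent than $k$-DNFs do. Theorem~\ref{mainthm} limits any such gain to $k/12$, but our exact characterization covers only $k$-DNFs. The third is whether a polynomial blow-up is necessary for every efficiently computable condition. Theorem~\ref{mainthm} does not show this. It says nothing about halfspaces or about DNFs of unrestricted width, and we expect that such conditions can detect the sprinkling in our distributions. A lower bound for them would then need a different construction.

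\end{document}
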